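# Joint source-channel coding with side information: the random coding bound is exact for scrambled sources on large alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang gave lower and upper bounds on the error exponent of joint source-channel coding with decoder side information. For symmetric channels they meet when the dominant rate is above the critical rate, and encoder side information is then useless. We construct sources for which the lower bound is exact however far the dominant rate lies below the critical rate. Take any finite memoryless source with positive conditional entropy, and rename each letter by a random injection into $\{1,\dots,N\}$ that is given to the decoder. For every discrete memoryless channel of capacity at most $\theta\log N-c$, where $\theta>0$ and $c$ are explicit constants of the original source, the optimal exponent equals Gallager's random coding exponent. The coefficient $\theta$ is best possible. On symmetric channels the result holds even with feedback. It follows that every channel of positive capacity has a source for which encoder side information increases the exponent. For a symmetric channel of positive capacity, the supremum of the gain factor is exactly the zero-rate expurgated exponent divided by the cutoff rate.

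## I. Introduction

Separate source and channel coding is enough for reliable communication, but it does not give the best error exponent. Gallager [1, Problem 5.16] and Csiszár [2] derived random coding exponents for joint coding, and Csiszár's is optimal when the rate that dominates the error probability is above the critical rate of the channel. Chang [3] extended these bounds to a decoder with side information. For symmetric channels he showed that, under the same rate condition, the exponent does not depend on whether the encoder also sees the side information.

Far below the critical rate one expects the random coding bound to be loose, since a code can be improved by expurgation. Expurgated bounds are known for joint source-channel coding [4], [5] and for source coding with side information [6], [7]. The tightness results that hold at all rates [8], [9], [10] concern the average over a code ensemble, not the best code. The closest result we know for the best code is due to Barg and McGregor [11]. They showed that the random coding exponent of certain binary symmetric channels is exact on an interval immediately below the critical rate.

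In this paper we show that decoder side information can make expurgation useless altogether. The encoder has to keep apart the source sequences that the decoder finds plausible, but it does not know which sequences these are. We make this uncertainty large by *scrambling* the names of the source letters. The construction generalizes Orlitsky's league problem [12], in which the decoder knows which two teams played and the encoder knows only the winner.

Scrambling changes neither the source exponents $e_L$ and $e_U$ of [3] nor the exponent with encoder side information. We prove that, once the new alphabet is large enough for the given channel, no code beats the random coding exponent. So Chang's lower bound is exact for these sources. We then find the largest factor by which encoder side information can multiply the exponent on a given symmetric channel.

Section II reviews the model and the known bounds. Section III defines scrambled sources and treats the easy case in which both ends have the side information. Section IV contains the main result, and Section V applies it to encoder side information. The longer proofs are in the appendix.

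## II. Review of source and channel error exponents

All alphabets are finite and logarithms are to base 2. We write $[N]=\{1,\dots,N\}$ and $|t|^+=\max\{t,0\}$, and $h$ is the binary entropy function.

### A. System model

The pairs $(A_i,B_i)$, $i\le n$, are i.i.d. with law $P$ on $\mathcal A\times\mathcal B$. The encoder maps $A^n$ to $n$ inputs of a discrete memoryless channel (DMC) $W$ from $\mathcal X$ to $\mathcal Y$ with capacity $C$. The decoder estimates $A^n$ from $B^n$ and the output $Y^n$. With $p_e(n)$ the smallest block error probability,
$$E(P,W)=\liminf_{n\to\infty}-\tfrac1n\log p_e(n).$$
The exponent $E_{both}(P,W)$ is defined in the same way for an encoder that also sees $B^n$. *Feedback* means that the $i$-th input may also depend on $Y^{i-1}$.

A channel is *symmetric* [1, p. 94] if its outputs can be split into blocks such that, within each block, the rows of $W$ are permutations of one another and so are the columns.

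### B. Known results

*1) Gallager's functions.* For $\rho\ge0$ let
$$E_0(\rho)=\max_S\,-\log\sum_y\Big(\sum_xS(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_s(\rho)=\log\sum_b\Big(\sum_aP(a,b)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
We use the standard variational forms (for the first, see [13, Problem 10.24]):
$$E_0(\rho)=\max_S\min_V\{D(V\|W|S)+\rho I(S;V)\},\tag{1}$$
$$E_s(\rho)=\max_Q\{\rho H(Q_{A|B})-D(Q\|P)\}.\tag{2}$$
The maximum in (2) is attained by
$$Q^\rho(a,b)\propto P(a,b)^{\frac1{1+\rho}}\Big(\sum_{a'}P(a',b)^{\frac1{1+\rho}}\Big)^\rho .$$
The function $E_s$ is convex. For a symmetric channel the uniform input is optimal for every $\rho$, and $E_0$ is concave with $E_0'(0)=C$.

The channel and source exponents are
$$E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},\qquad e_L(R)=\max_{0\le\rho\le1}\{\rho R-E_s(\rho)\}.$$
Taking the suprema over all $\rho\ge0$ gives $E_{sp}(R)$ and $e_U(R)$. The function $e_L$ is nondecreasing and 1-Lipschitz. Gallager's joint exponent is
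$$E_G(P,W)=\max_{0\le\rho\le1}\{E_0(\rho)-E_s(\rho)\}.\tag{3}$$

*2) Chang's bounds.* Theorem 1 of [3] states that
$$E(P,W)\ge\min_{Q_A}\max_S\min_{Q_{B|A},V}\big\{D(Q\|P)+D(V\|W|S)+|I(S;V)-H(Q_{A|B})|^+\big\}.\tag{4}$$
Since $|t|^+\ge\rho t$ for $\rho\in[0,1]$, (1) and (2) show that the right side is at least $E_G$. Hence, for every source and channel,
$$E_G(P,W)\le E(P,W)\le E_{both}(P,W).\tag{5}$$
For symmetric channels, [3] places both $E$ and $E_{both}$ between $\min_R\{e_U(R)+E_r(R)\}$ and $\min_R\{e_U(R)+E_{sp}(R)\}$. These agree if the first minimum is attained at or above the critical rate $R_{cr}=E_0'(1)$.

*3) Channel coding at low rates.* Let $\beta(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}$ and
$$E_x(\rho,S)=-\rho\log\sum_{x,x'}S(x)S(x')\beta(x,x')^{1/\rho}.$$
For all $\rho\ge1$, $S$, $M$ and $n$, there is a code of $M$ words of length $n$ with maximal error probability at most
$$(4M)^\rho\,2^{-nE_x(\rho,S)}\tag{6}$$
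[1, Section 5.7]. The zero-rate expurgated exponent is
$$E_{ex}(0)=\sup_{\rho\ge1,\,S}E_x(\rho,S)=\max_S\,-\sum_{x,x'}S(x)S(x')\log\beta(x,x').$$

Let $E_c(R)$ be the channel reliability function, defined with a $\limsup$. For a symmetric channel with $0<E_{ex}(0)<\infty$, the sphere-packing, zero-rate and straight-line bounds of [14] give two facts. For $R>R_{cr}$ we have $E_c(R)\le E_r(R)$. On $(0,R_{cr}]$, $E_c$ lies on or below the chord from $(0,E_{ex}(0))$ to $(R_{cr},E_r(R_{cr}))$.

## III. Scrambled sources with both encoder and decoder side information

**Definition.** Let $N\ge|\mathcal A|$. Let $\Sigma$ be a uniformly random injection $\mathcal A\to[N]$, independent of $(A,B)\sim P$. The *scrambled source* $P^{[N]}$ has source letter $Z=\Sigma(A)$ and side information $(B,\Sigma)$.

This is a memoryless source on finite alphabets, with a fresh injection for each letter. If $A$ is a fair bit and $B$ is constant, it is the league problem with $N$ teams.

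Define the *profile* of a source as the law of the random multiset of nonzero posterior probabilities $P(a|B)$, $a\in\mathcal A$. The profile records the decoder's uncertainty but not the names of the letters. Clearly $P$ and $P^{[N]}$ have the same profile.

**Proposition 1.** *Sources with the same profile have the same $E_s$, $e_L$ and $e_U$. On every channel they have the same $E_G$ and the same $E_{both}$.*

*Proof.* We have $2^{E_s(\rho)}=\mathbb E\big(\sum_aP(a|B)^{1/(1+\rho)}\big)^{1+\rho}$, which depends only on the profile. This settles $e_L$, $e_U$ and $E_G$ too. If both ends know $b^n$, the code can be optimized separately for each $b^n$. The resulting conditional error probability depends only on the $n$ multisets of posterior probabilities, so its mean depends only on the profile. $\square$

## IV. The exact exponent with only decoder side information

Assume $H(A|B)>0$. Let $m=|\mathcal A|$, let $\pi$ be the smallest positive value of $P$, and put
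$$\theta=1-2^{-E_s(1)},\qquad K=2m/\pi .$$
Then $0<E_s(1)\le\log m$, so $0<\theta\le1-1/m$. Also $\pi\le1/2$ and $K\ge8$.

**Theorem 1.** *Let $H(A|B)>0$, let $W$ be any DMC, and suppose that*
$$\theta\log N\ \ge\ C+9\log K.\tag{7}$$
*Then*
$$E(P^{[N]},W)=\max_{0\le\rho\le1}\{E_0(\rho)-E_s(\rho)\},$$
*and the $\liminf$ defining the left side is a limit. In particular, (4) holds with equality for $P^{[N]}$. If $W$ is symmetric, the exponent is the same with feedback.*

*Proof.* The lower bound follows from (5) and Proposition 1. The upper bound combines Theorem 2 below with a change of measure on the channel; see Appendix B. $\square$

The channel enters (7) only through its capacity. For example, one scrambled source has a known exponent on all binary-input channels. For the league problem, (7) reads $\log N\ge2C+54$. We have not optimized the additive constant.

**Corollary 1.** *Let $H(A|B)>0$ and let $W$ be any DMC. Over all sources $P'$ with the same profile as $P$,*
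$$\min_{P'}E(P',W)=E_G(P,W),\qquad\max_{P'}E(P',W)=E_{both}(P,W).$$

*Proof.* By (5) and Proposition 1, every $E(P',W)$ lies between these values. The first is attained by $P^{[N]}$ for large $N$. The second is attained by the source with letter $(A,B)$ and side information $B$. $\square$

Thus any lower bound that improves on $E_G$, for any source of positive conditional entropy and any channel, must use more about the source than its profile.

### A. A converse for every set of source sequences

Since $Z^n$ is uniform and independent of $(A^n,B^n)$, it tells the encoder nothing about how atypical the source is. Moreover, an encoder $f$ presents the decoder with the random codebook $a^n\mapsto f(\Sigma_1(a_1),\dots,\Sigma_n(a_n))$. This suggests Theorem 1 but does not prove it. The codebook is generated from only $O(n)$ random bits, its words are dependent, and $f$ can be designed to exploit the dependence. So ensemble tightness [8] does not apply.

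For a sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of injections and $a\in\mathcal A^n$, write $\sigma(a)=(\sigma_i(a_i))_{i\le n}$. For $F\subseteq[N]^n$, let $\mu(F)=|F|/N^n$ and
$$\Delta_n(F)=\sum_{b\in\mathcal B^n}\mathbb E_\sigma\Big[\sum_{a:\,\sigma(a)\in F}P^n(a,b)-\max_{a:\,\sigma(a)\in F}P^n(a,b)\Big],\tag{8}$$
where an empty maximum is 0. For given $(b,\sigma)$, an estimate is correct for at most one $a$. So every estimate $\hat Z^n$ based on the side information alone satisfies
$$\Pr(Z^n\in F,\ \hat Z^n\ne Z^n)\ge\Delta_n(F).\tag{9}$$

**Theorem 2.** *Let $H(A|B)>0$ and $\theta\log N\ge9\log K$, and put $R_N=\theta\log N-5\log K$. Let $0\le R\le R_N$ and $\epsilon>0$. For all large $n$ and every $F\subseteq[N]^n$,*
$$\Delta_n(F)\ \ge\ 2^{-n(e_L(R)+\epsilon)}\big(\mu(F)-2^{-n(R-\epsilon)}\big).$$

*Proof.* We first treat sparse sets. Such a set contains many confusable pairs at large distance. Unless its error probability is already large, a third word rarely joins such a pair, so the pairwise errors add up. Bounding the error by pairs minus triples and then applying a straight-line argument is also the plan of [11]. Here the symmetry of the scrambled source lets us control the triples as far out as $R_N$. The details are in Appendix A. $\square$

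### B. How large must the alphabet be?

Some condition like (7) is needed, because a source with a small alphabet can be sent uncoded over a noiseless channel. In fact (7) is sharp up to its additive constant.

**Proposition 2.** *Let $H(A|B)>0$ and $N\ge m$. If $W$ is noiseless and $C>\theta\log(N-1)+h(\theta)$, then $E(P^{[N]},W)>E_G(P,W)$.*

*Proof.* See Appendix C. $\square$

So for source coding with side information at rate $R$ (with $2^R$ an integer), the exponent of $P^{[N]}$ equals $e_L(R)$ when $R\le\theta\log N-9\log K$. It exceeds $e_L(R)$ when $R>\theta\log N+1$. In comparison, the classical bounds $e_L$ and $e_U$ agree only up to $R=E_s'(1)\le\log m$, which does not grow with $N$.

## V. The value of encoder side information

### A. An example

Let $P_\delta$ be the following source. With probability $1-\delta$, $B=0$ and $A=0$. With probability $\delta$, $B=1$ and $A$ is a fair bit. Then $H(A|B)=\delta$ and $E_s(\rho)=\log(1-\delta+\delta2^\rho)$.

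If both ends know $b^n$ and it contains $j$ ones, they can use an expurgated code with $2^j$ words. Averaging (6) over $j$ gives
$$E_{both}(P_\delta,W)\ge E_x(\rho,S)-E_s(\rho)\qquad\text{for all }\rho\ge1\text{ and all }S.\tag{10}$$

Take $\delta=0.01$ and the binary symmetric channel with crossover probability $0.025$ used in [3]. Let $N$ satisfy (7). The maximum in (3) is at $\rho=1$. Theorem 1, Proposition 1 and (10) with $\rho=2$ give
$$E(P_\delta^{[N]},W)=E_0(1)-\log1.01\approx0.594,\qquad E_{both}(P_\delta^{[N]},W)\ge0.676.$$
The upper bound $\min_R\{e_U(R)+E_{sp}(R)\}$ exceeds 1 here.

### B. The largest possible gain

**Theorem 3.** *For every DMC with $C>0$,*
$$\sup_{P:\ 0<H(A|B)<C}\ \frac{E_{both}(P,W)}{E(P,W)}\ \ge\ \frac{E_{ex}(0)}{E_0(1)}\ >\ 1,$$
*where $P$ ranges over sources on all finite alphabets. If $W$ is symmetric, the first inequality is an equality. Both sides may be infinite.*

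*Proof.* See Appendix D. $\square$

For the binary symmetric channel with crossover probability $\gamma$, put $\zeta=2\sqrt{\gamma(1-\gamma)}$. The supremum is
$$\frac{\tfrac12\log(1/\zeta)}{1-\log(1+\zeta)}.$$
It is about $1.38$ at $\gamma=0.025$ and tends to infinity as $\gamma\to0$.

## VI. Conclusions

For any DMC and any profile of positive conditional entropy, the smallest exponent with decoder side information is exactly Gallager's. It is attained by a scrambled source, for which Chang's lower bound is tight with no critical-rate condition. In contrast, his conclusion that encoder side information does not help cannot be extended to all sources on any channel of positive capacity. Our sources have large alphabets, and the results do not determine the low-rate exponent of a given small source, such as a binary one.

## Appendix

### A. Proof of Theorem 2

The hypothesis gives $N\ge\max\{m,4\}$ and $R_N\ge4\log K>\log m$.

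We use two elementary properties of (8). First, the sum minus the maximum of nonnegative numbers cannot increase when some of them are deleted. In particular $\Delta_n$ is monotone in $F$. Second, the maximum is subadditive, so $\Delta_n(F_1\cup F_2)\ge\Delta_n(F_1)+\Delta_n(F_2)$ for disjoint $F_1,F_2$.

#### 1) Sparse sets

**Lemma 1.** *There is $k_0$, depending only on $P$, such that the following holds for $k\ge k_0$. If $F\subseteq[N]^k$ has density $p=\mu(F)$ with*
$$K^{5k}N^{-\theta k}\le p\le K^{-3k},\tag{11}$$
*then $\Delta_k(F)\ge\frac1{100}\,\pi^{\sqrt k}\,2^{kE_s(1)}p^2$.*

*Proof.* Since $2^{E_s(1)}\le m$, we may assume that
$$\Delta_k(F)\le m^kp^2.\tag{12}$$
For $J\subseteq[k]$, let $r_F(J)$ be the probability that $z,z'\in F$, when $(z,z')$ is uniform over the ordered pairs that differ exactly on $J$. If $a,a'\in\mathcal A^k$ differ exactly on $J$, then $(\sigma(a),\sigma(a'))$ is such a uniform pair.

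*Step 1: removing crowded words.* Since $H(A|B)>0$, there are $b_0$ and $\alpha\ne\alpha'$ with $P(\alpha,b_0)\ge\pi$ and $P(\alpha',b_0)\ge\pi$. Fix $J\ne\emptyset$. In (8), keep only $b=(b_0,\dots,b_0)$ and two words of $\{\alpha,\alpha'\}^k$ that differ exactly on $J$. This gives $\Delta_k(F)\ge\pi^kr_F(J)$. By (12),
$$\sum_{J\ne\emptyset}r_F(J)\le(2/\pi)^km^kp^2=K^kp^2.$$

Let $\varphi_J(z)$ be the fraction of the $(N-1)^{|J|}$ words differing from $z$ exactly on $J$ that lie in $F$. Let $\varphi=\sum_{J\neq\emptyset}\varphi_J$. The last display says that the average of $\varphi$ over $F$ is at most $K^kp$. Put
$$\lambda=2K^kp,\qquad G=\{z\in F:\varphi(z)\le\lambda\},\qquad p_0=\mu(G).$$
Markov's inequality gives $p_0\ge p/2$. The set $G$ has two properties.

- (i) $r_G(J)\le p_0\lambda$ for every $J\ne\emptyset$.
- (ii) For every $J$, at most $1+\lambda N^{|J|}$ words of $G$ take any given values outside $J$.

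Property (i) is immediate. For (ii), take one such word $z\in G$. The number of others is at most $\sum_{\emptyset\ne J'\subseteq J}\varphi_{J'}(z)(N-1)^{|J'|}\le\lambda N^{|J|}$.

*Step 2: triples are rare.* Define the real number $d>0$ by $N^d=K^{4k}$. Let $a,a'\in\mathcal A^k$ differ exactly on $J$, where $|J|\ge d$, and let $a''$ be a third word. For each $i\in J$, at least one of $a_i,a_i'$ differs from $a_i''$. So one of $a,a'$, say $a'$, differs from both other words at every coordinate of a set $J_1$ with $|J_1|\ge d/2$.

Condition on $\sigma(a)$, on $\sigma(a'')$, and on the coordinates of $\sigma(a')$ outside $J_1$. The remaining coordinates of $\sigma(a')$ are then independent, and each is uniform on at least $N-2\ge N/2$ values. Hence
$$\Pr\big(\sigma(a),\sigma(a'),\sigma(a'')\in G\big)\le p_0\lambda\,\frac{1+\lambda N^{|J_1|}}{(N/2)^{|J_1|}}\le p_0\lambda\,2^k(K^{-2k}+\lambda)\le12\,(2/K)^kp_0^2 .$$
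The first inequality uses (i) and (ii). The second uses $N^{-|J_1|}\le N^{-d/2}=K^{-2k}$. The third uses $\lambda\le4K^kp_0$ and, by (11), $\lambda\le2K^{-2k}$.

There are fewer than $m^k$ choices of $a''$, and $2m/K=\pi$. Writing $\sigma^{-1}(G)=\{a:\sigma(a)\in G\}$, we get
$$\Pr\big(\sigma^{-1}(G)=\{a,a'\}\big)\ge\big|r_G(J)-12\pi^kp_0^2\big|^+\qquad\text{if }|J|\ge d.\tag{13}$$

*Step 3: distant pairs are plentiful.* Let $J$ contain each coordinate independently with probability $\theta$. We claim that, for large $k$,
$$\mathbb E\big[r_G(J)\,1(|J|\ge d)\big]\ge p_0^2/6.\tag{14}$$

Let $L$ contain each coordinate independently with probability $\theta N/(N-1)$. This is at most 1 because $\theta\le1-1/m\le1-1/N$. Draw $z$ uniformly from $[N]^k$, and obtain $z'$ by redrawing the coordinates in $L$ uniformly. The set on which $z$ and $z'$ differ has the law of $J$, so we call it $J$. Given $J$, the pair $(z,z')$ is uniform over the pairs that differ exactly on $J$. The left side of (14) is therefore $\Pr(z,z'\in G,\ |J|\ge d)$.

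Given $L$ and the coordinates outside $L$, the words $z,z'$ are i.i.d. Jensen's inequality gives
$$\Pr(z,z'\in G\mid L)\ge p_0^2 .$$
Now suppose $|L|\ge\theta k$. Given $L$ and $z$, each possible difference set $J$ has probability at most $N^{-(|L|-|J|)}$. By (11) and $K\ge8$,
$$\Pr(|J|<d\mid L,z)\le2^kN^{d-\theta k}\le(2/K)^kp\le p_0/2 .$$
Since $\Pr(z\in G\mid L)=p_0$, it follows that $\Pr(z,z'\in G,\ |J|\ge d\mid L)\ge p_0^2/2$ for such $L$.

Finally, $|L|$ stochastically dominates a binomial $(k,\theta)$ variable. By the central limit theorem, $\Pr(|L|\ge\theta k)\ge1/3$ for all $k$ beyond a bound depending only on $\theta$. This proves (14).

*Step 4: adding the pairwise errors.* Define the probability distribution
$$\tilde P(a,a',b)=2^{-E_s(1)}\sqrt{P(a,b)P(a',b)}$$
on $\mathcal A\times\mathcal A\times\mathcal B$. Under $\tilde P$, the event $a\ne a'$ has probability $\theta$. So under $\tilde P^k$ the difference set of $a$ and $a'$ has the law of $J$ in Step 3.

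Let $\Lambda=\log\big(P^k(a,b)/P^k(a',b)\big)$. Given $J$, this is a sum of $k$ independent symmetric terms, each bounded in absolute value by $\log(1/\pi)$. By Chebyshev's inequality, $|\Lambda|\le2\sqrt k\log(1/\pi)$ with conditional probability at least $3/4$. On that event,
$$\min\{P^k(a,b),P^k(a',b)\}\ge\pi^{\sqrt k}\,2^{kE_s(1)}\tilde P^k(a,a',b).\tag{15}$$

In $\Delta_k(G)$, keep only those $\sigma$ for which $\sigma^{-1}(G)$ has exactly two elements. Then
$$
\begin{aligned}
\Delta_k(F)&\ge\frac12\sum_b\sum_{a\ne a'}\min\{P^k(a,b),P^k(a',b)\}\Pr\big(\sigma^{-1}(G)=\{a,a'\}\big)\\
&\ge\frac38\,\pi^{\sqrt k}\,2^{kE_s(1)}\,\mathbb E\Big[\big|r_G(J)-12\pi^kp_0^2\big|^+\,1(|J|\ge d)\Big]\\
&\ge\frac38\,\pi^{\sqrt k}\,2^{kE_s(1)}\Big(\frac16-12\pi^k\Big)p_0^2 .
\end{aligned}
$$
The second line uses (13) and (15), and the third uses (14). For large $k$ the last bracket is at least $1/7$. Since $p_0^2\ge p^2/4$ and $3/224>1/100$, the lemma follows. $\square$

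#### 2) Extension to denser sets

Call a pair $(g,p)$ with $0\le g\le1$ *valid at length $n$* if
$$\Delta_n(F)\ge g\,(\mu(F)-p)\qquad\text{for all }F\subseteq[N]^n .$$
Since $\Delta_n\ge0$, validity is preserved when $g$ decreases or $p$ increases. The pair $(1,1)$ is valid at length 0, where $[N]^0$ is a single point.

Let
$$p_k=N^{-k}\lceil N^k2^{-kR_N}\rceil,\qquad g_k=\tfrac1{100}\pi^{\sqrt k}2^{kE_s(1)}p_k .$$
Then $2^{-kR_N}\le p_k\le2\cdot2^{-kR_N}$. As $R_N\ge4\log K$, the density $p_k$ satisfies (11), and $g_k\le1$. Every $F\subseteq[N]^k$ contains $\lfloor\mu(F)/p_k\rfloor$ disjoint sets of density exactly $p_k$. By Lemma 1 and superadditivity,
$$(g_k,p_k)\text{ is valid at length }k\text{ for all }k\ge k_0.\tag{16}$$

The next lemma adapts the straight-line argument of Shannon, Gallager and Berlekamp [14].

**Lemma 2.** *Let $(g,p)$ be valid at length $k$. Let $Q\ll P$ be a joint type of length $\ell$ with type class $\mathcal T_Q$. Let $M$ be the number of $a\in\mathcal A^\ell$ having joint type $Q$ with a given $b$ of type $Q_B$. Then $\big(g\,P^\ell(\mathcal T_Q),\ p/M\big)$ is valid at length $\ell+k$.*

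*Proof.* Split every sequence into blocks of lengths $\ell$ and $k$, marked by subscripts 1 and 2. In (8), keep only the terms with $(a_1,b_1)\in\mathcal T_Q$. For these, $P^\ell(a_1,b_1)$ has a constant value $w$.

Fix $\sigma_1$ and a sequence $b_1$ of type $Q_B$. For $z_2\in[N]^k$ let
$$\nu(z_2)=\#\{a_1:(a_1,b_1)\in\mathcal T_Q,\ (\sigma_1(a_1),z_2)\in F\}.$$
Let $\bar\nu$ be the average of $\nu$ over $[N]^k$, and let $F'=\{z_2:\nu(z_2)\ge1\}$.

Now sum over $b_2$ and average over $\sigma_2$. The sums in (8) contribute $w\bar\nu$, and the maxima contribute $w(\mu(F')-\Delta_k(F'))$. Since $\bar\nu\ge\mu(F')$ and $g\le1$, the difference satisfies
$$w\big(\bar\nu-\mu(F')+\Delta_k(F')\big)\ge w\big(\bar\nu-\mu(F')+g(\mu(F')-p)\big)\ge wg(\bar\nu-p).$$
The average of $\bar\nu$ over $\sigma_1$ is $M\mu(F)$. There are $P^\ell(\mathcal T_Q)/(wM)$ choices of $b_1$. Summing over them proves the lemma. $\square$

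#### 3) Completion of the proof

Let $H_1=H(Q^1_{A|B})\le\log m$. We apply Lemma 2 with types of length $\ell$ that converge to a distribution $Q\ll P$ and are supported within the support of $P$. For these types,
$$P^\ell(\mathcal T_Q)=2^{-\ell D(Q\|P)+o(\ell)},\qquad M=2^{\ell H(Q_{A|B})+o(\ell)}.$$

Suppose first that $R\le H_1$. If $R\le H(A|B)$, take $Q=P$. Otherwise, by continuity and $Q^0=P$, some $Q=Q^\rho$ with $\rho\in[0,1]$ has $H(Q_{A|B})=R$. By (2) it has $D(Q\|P)=\rho R-E_s(\rho)$. In both cases $H(Q_{A|B})\ge R$ and $D(Q\|P)\le e_L(R)$. Lemma 2 with $k=0$ and $\ell=n$ gives the claim.

Suppose now that $H_1<R\le R_N$. Write $R=(1-t)H_1+tR_N$ with $0<t\le1$. Apply Lemma 2 to (16), with $k=\lfloor tn\rfloor$, $\ell=n-k$ and $Q=Q^1$. If $t=1$, use (16) directly. We obtain pairs $(g,p)$ valid at length $n$ with $-\frac1n\log p\to R$ and
$$-\tfrac1n\log g\to(1-t)\big(H_1-E_s(1)\big)+t\big(R_N-E_s(1)\big)=R-E_s(1)\le e_L(R).$$
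This proves Theorem 2. $\blacksquare$

### B. Proof of the upper bound in Theorem 1

By (7), Theorem 2 applies and $R_N>C$.

#### 1) Change of measure

We allow feedback here, so $x_i=f_i(z,y^{i-1})$. Write $W^n(y|z)=\prod_iW(y_i|x_i)$, and similarly $V^n(y|z)$ for a channel $V\ll W$. Let $q$ be a positive distribution on $\mathcal Y$, and put
$$D_x=D\big(V(\cdot|x)\,\|\,W(\cdot|x)\big),\qquad I_x=D\big(V(\cdot|x)\,\|\,q\big).$$

**Lemma 3.** *Consider codes for $P^{[N]}$ along an unbounded sequence of lengths $n$. Suppose there are sets $G_n\subseteq[N]^n$ with $\mu(G_n)=2^{-o(n)}$ such that*
$$\frac1n\sum_iD_{x_i}\to D,\qquad\frac1n\sum_iI_{x_i}\to I<R_N,$$
*uniformly over $z\in G_n$ and $y\in\mathcal Y^n$. Then the error probabilities satisfy $\limsup-\frac1n\log p_e\le D+e_L(I)$.*

*Proof.* Fix $\epsilon>0$ with $R=I+3\epsilon\le R_N$. For each $y$, let $F_y$ be the set of $z\in G_n$ with $V^n(y|z)>0$ and
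$$\log\frac{V^n(y|z)}{W^n(y|z)}\le n(D+\epsilon),\qquad\Big|\log\frac{V^n(y|z)}{q^n(y)}-nI\Big|\le n\epsilon .$$
Under $V^n(\cdot|z)$, these two logarithms differ from $\sum_iD_{x_i}$ and $\sum_iI_{x_i}$ by martingales with bounded increments. By Chebyshev's inequality, for large $n$ the event $z\in F_y$ has $V^n(\cdot|z)$-probability at least $1/2$, for every $z\in G_n$. Hence
$$\sum_yq^n(y)\mu(F_y)\ge\tfrac12\,\mu(G_n)\,2^{-n(I+\epsilon)}.\tag{17}$$

For $z\in F_y$ we have $W^n(y|z)\ge q^n(y)2^{n(I-D-2\epsilon)}$. Given $z$, the channel output is independent of the side information. For fixed $y$, the decoder is an estimate based on the side information alone. Therefore
$$
\begin{aligned}
p_e&\ge2^{n(I-D-2\epsilon)}\sum_yq^n(y)\,\Delta_n(F_y)\\
&\ge2^{n(I-D-2\epsilon)}\,2^{-n(e_L(R)+\epsilon)}\Big(\tfrac12\mu(G_n)2^{-n(I+\epsilon)}-2^{-n(I+2\epsilon)}\Big)\\
&\ge2^{-n(D+e_L(I)+7\epsilon+o(1))}.
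\end{aligned}
$$
The first line uses (9). The second uses Theorem 2 and (17). The third uses $e_L(R)\le e_L(I)+3\epsilon$. Now let $\epsilon\to0$. $\square$

#### 2) General channels without feedback

Take optimal codes, and pass to a subsequence that attains $\limsup-\frac1n\log p_e(n)$. Let $S_n$ be the most frequent composition of the codeword $f(z)$, and let $G_n$ be the set of $z$ whose codeword has that composition. Then $\mu(G_n)\ge(n+1)^{-|\mathcal X|}$. Pass to a further subsequence on which $S_n\to S$.

Let $V\ll W$ minimize $D(V\|W|S)+e_L(I(S;V))$. We may assume $I(S;V)\le I(S;W)\le C$, since otherwise $W$ is at least as good as $V$. Let $q$ be the output law of $S$ through $V$, mixed with a fraction $\eta$ of the uniform law. Then
$$\sum_xS(x)I_x\le I(S;V)-\log(1-\eta),$$
which is below $R_N$ for small $\eta$. Apply Lemma 3 and let $\eta\to0$:
$$
\begin{aligned}
\limsup-\tfrac1n\log p_e(n)&\le\min_{V\ll W}\max_{0\le\rho\le1}\{D(V\|W|S)+\rho I(S;V)-E_s(\rho)\}\\
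&=\max_{0\le\rho\le1}\min_{V\ll W}\{D(V\|W|S)+\rho I(S;V)-E_s(\rho)\}\\
&\le E_G(P,W).
\end{aligned}
$$
The equality is the minimax theorem [15]. It applies because the function is continuous, convex in $V$ and concave in $\rho$, on compact convex sets. The last step is (1).

#### 3) Symmetric channels with feedback

Delete any unreachable outputs, and let $\rho$ attain the maximum in (3). Put
$$u(y)=\frac1{|\mathcal X|}\sum_xW(y|x)^{\frac1{1+\rho}},\qquad q(y)=2^{E_0(\rho)}u(y)^{1+\rho},\qquad V(y|x)=2^{E_0(\rho)}W(y|x)^{\frac1{1+\rho}}u(y)^\rho .$$
By symmetry $u$ is constant on each block of outputs. So the row sums of $V$, and the numbers $D_x$ and $I_x$, do not depend on $x$. The average row sum is $\sum_yq(y)=1$, so $V$ is a channel.

Write $D=D_x$ and $I=I_x$. Substitution gives $D+\rho I=E_0(\rho)$, and differentiating $E_0$ gives $I=E_0'(\rho)\le C$. The concave function $s\mapsto sI-E_s(s)$ has the same derivative at $\rho$ as $E_0-E_s$, so $\rho$ also maximizes it on $[0,1]$. Hence
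$$D+e_L(I)=D+\rho I-E_s(\rho)=E_G(P,W).$$
Lemma 3 with $G_n=[N]^n$ completes the proof. $\blacksquare$

### C. Proof of Proposition 2

We use the standard passage from channel codes to source codes with side information [16]. If $C\ge\log N$, the source can be sent without error, so assume $C<\log N$.

For a noiseless channel $E_0(\rho)=\rho C$, so $E_G=e_L(C)$. Under the law $\tilde P$ of Step 4 in Lemma 1, $A$ and $A'$ are independent given $B$, and $(A',B)\sim Q^1$. Fano's inequality gives
$$E_s'(1)=H(Q^1_{A|B})=H_{\tilde P}(A'|A,B)\le h(\theta)+\theta\log(m-1)<C .$$
Hence $E_G=C-E_s(1)$.

Consider the channel from $Z$ to $(B,\Sigma)$. Any two distinct inputs have Bhattacharyya coefficient
$$\beta=\frac1{N-1}\sum_b\sum_{a\ne a'}\sqrt{P(a,b)P(a',b)}=\frac{\theta}{(1-\theta)(N-1)}.$$
Put $\psi(\rho)=\rho\log\big(1+(N-1)\beta^{1/\rho}\big)$. Then
$$\psi(1)=E_s(1),\qquad\psi'(1)=h(\theta)+\theta\log(N-1)<C.$$
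So there are $\rho>1$ and $0<R<C$ with $\rho R-\psi(\rho)>E_G\ge0$.

By (6) with the uniform input, this channel has a code of $\lceil N^n2^{-nR}\rceil$ words with maximal error probability at most $8^\rho2^{-n(\rho R-\psi(\rho))}$. For large $n$ this is below $1/2$, so the words are distinct.

Identify $[N]$ with $\mathbb Z_N$. The law of $\Sigma$ is invariant under translations, so every translate of the code has the same maximal error probability. A uniformly random translate contains a given word with probability at least $2^{-nR}$. By the union bound, some $O(n2^{nR})$ translates cover $[N]^n$.

For large $n$, the encoder can send the index of a translate containing $Z^n$ over the noiseless channel. The decoder then decodes within that translate. Thus $E(P^{[N]},W)\ge\rho R-\psi(\rho)>E_G$. $\blacksquare$

### D. Proof of Theorem 3

Let $\kappa=E_{ex}(0)/E_0(1)$.

#### 1) Lower bound

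Let $0<\delta<\min\{C,1\}$, and let $N$ satisfy (7) for $P_\delta$. By Theorem 1,
$$0<E(P_\delta^{[N]},W)\le E_0(1).$$
By Proposition 1 and (10),
$$E_{both}(P_\delta^{[N]},W)\ge E_x(\rho,S)-\log(1-\delta+\delta2^\rho).$$
Let $\delta\to0$, and then take the supremum over $\rho\ge1$ and $S$. This shows that the supremum in Theorem 3 is at least $\kappa$.

To see that $\kappa>1$, let $X,X'$ be i.i.d. with a law attaining $E_0(1)$. Then $E_0(1)=-\log\mathbb E\beta(X,X')>0$. The variable $\beta(X,X')$ equals 1 when $X=X'$ and has mean below 1, so it is not constant. Jensen's inequality gives
$$E_{ex}(0)\ge-\mathbb E\log\beta(X,X')>E_0(1).$$

#### 2) Upper bound for symmetric channels

We may assume $\kappa<\infty$. On $[0,R_{cr}]$ we have $E_r(R)=E_0(1)-R$. The chord in Section II-B3 is at most $\kappa E_r$ at both ends of this interval, and hence throughout it. So $E_c(R)\le\kappa E_r(R)$ for all $R>0$.

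Let $P$ be any source with $H(A|B)>0$. Since $E_0$ is concave, (2) and the minimax theorem give
$$E_G(P,W)=\min_{Q\ll P}\{D(Q\|P)+E_r(H(Q_{A|B}))\}.$$
Choose a minimizer $Q$ with $H(Q_{A|B})\ge H(A|B)>0$. This is possible because $P$ is at least as good as any $Q$ of smaller conditional entropy.

We now use the converse argument of [2], [3]. Given $b^n$ and a joint type close to $Q$, the source sequence is uniform on $2^{nH(Q_{A|B})+o(n)}$ values. The encoder and decoder then form a channel code for these values, even if the encoder knows $b^n$. So
$$E_{both}(P,W)\le D(Q\|P)+E_c(R)\qquad\text{for }0<R<H(Q_{A|B}).$$
By the continuity of $E_r$, the inequality $\kappa>1$, and (5),
$$E_{both}(P,W)\le D(Q\|P)+\kappa E_r(H(Q_{A|B}))\le\kappa E_G(P,W)\le\kappa E(P,W).\qquad\blacksquare$$
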